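# Consistent and Rate-Optimal Data Valuation for Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer trains a $K$-nearest neighbor ($K$NN) classifier on $N$ points, some of them mislabeled, and prices each point by the Shapley value or one of its rivals. *Do the mislabeled points receive the lowest prices?* We answer this question for all semivalues, with no assumption on the distribution in $\mathbb R^d$.

Let $\pi_k$ be the weight that a semivalue gives to coalitions of size $k$, and draw a size $\kappa$ with probability proportional to $\pi_k/k$. For two classes and a test set of size proportional to $N$, the ranking is asymptotically correct for every distribution *if and only if* $\kappa\to\infty$ and $\kappa/N\to0$ in probability. The Shapley value passes this test. The Banzhaf and leave-one-out values fail it.

We then find the rates. For Lipschitz class probabilities, the Shapley value detects label errors down to a margin of order $1/\log N$, and no classical semivalue does better. A semivalue tuned to $N$ reaches $N^{-1/(d+2)}$, which is optimal among all valuation methods. For the standard $K$NN utility it is exactly computable in $O(N\log N)$ time per test point. Finally, we give a closed-form limit of the $K$NN Shapley value for every feature distribution of positive local dimension.

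## 1 Introduction

"*Garbage in, garbage out*" is the reason a data market cannot pay every contributor the same amount. The leading proposal is to pay each training point its Shapley value (SV) [1, 2]. Jia et al. [1] made this practical by computing the SV of a $K$NN classifier exactly in $O(N\log N)$ time. They also argued that harmful points will receive low values, and finding mislabeled points has since become a standard benchmark for data valuation.

The Shapley axioms do not imply this behavior. Nor do they settle which value to use. Dropping the efficiency axiom gives the *semivalues* [5], which include leave-one-out, Beta Shapley [3] and Data Banzhaf [4], and Wang and Jia [4] raise the question of which one to adopt. In this paper we ask: *which data values provably separate mislabeled points from clean ones, and how much data do they need?*

| Valuation | Consistent for every distribution? | Order of the smallest margin resolved |
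|---|---|---|
| Leave-one-out, Banzhaf, Beta$(\alpha,\beta)$ with $\beta\ne1$ | no | fails at a constant margin |
| Shapley | yes | $1/\log N$ |
| Any classical semivalue | decided by Theorem 1 | at best $1/\log N$ |
| Algorithm 1 | yes | $N^{-1/(d+2)}$ |
| Any valuation method | | at best $N^{-1/(d+2)}$ |

*Figure 1: Summary of results. The last column concerns Lipschitz class probabilities on $[0,1]^d$, $d\ge2$.*

**Contribution 1: A Characterization of Consistent Values.** Theorem 1 gives a necessary and sufficient condition on the weights. The condition is the same for every $K$, every dimension and every voting rule.

**Contribution 2: Optimal Rates.** Theorem 3 has two consequences.

**C2.1** The SV is rate-optimal among the semivalues of Dubey, Neyman and Weber [5]. This is a statistical justification of the SV.

**C2.2** That rate is only logarithmic. Changing the coefficients in the recursion of [1] reduces the required sample size from exponential to polynomial in the inverse margin, with the best possible exponent.

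**Contribution 3: What the SV Measures.** Let $\eta_y(x)$ be the probability of label $y$ at $x$. For the utility of [1], Theorem 4 shows that the SV of $(x,y)$ is, to first order,
$$\frac{\log N}{N}\Big(\eta_y(x)-\sum_c\eta_c(x)^2\Big).$$
The dimension, the feature density and $K$ all disappear, even for singular feature distributions.

**Contribution 4: Extensions.** We treat many classes and small test sets. We also show that deleting low-value points makes $K$NN Bayes consistent with $K$ fixed.

**Limitations.** Both $K$ and $d$ are fixed, and our constants are exponential in them. The negative results use noisy test labels and $O(N)$ test points. We report no experiments.

Section 2 gives the setting. Sections 3–6 present the four contributions, and Section 7 reviews related work. Proofs not given in the text are in the appendices.

## 2 Preliminaries

### 2.1 Data and Utilities

The training points $Z_i=(X_i,Y_i)$, $i\le N$, and the test points $(X'_j,Y'_j)$, $j\le T$, are independent. All features have the same Borel law $\mu$ on Euclidean $\mathbb R^d$, and labels lie in a finite set. At feature $x$, a training label has law $p(x)$ and a test label has law $q(x)$. Unless stated otherwise, $aN\le T\le bN$ for constants $a,b>0$. The letters $C,c$ denote positive constants that do not depend on $N$, the distribution or the semivalue.

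We break distance ties at random, as in [7]. Each feature carries an independent uniform mark in $[0,1]$, and among equidistant points the one whose mark is closer to the query's comes first. We regard marks as part of the features, although distances and label laws ignore them. Write $x'\prec_t x$ if $x'$ comes before $x$ as seen from $t$, and put
$$U(t,x)=\mu\{x':x'\prec_t x\}.$$
For each $t$, ties have probability zero, so $U(t,X_1)$ is uniform on $[0,1]$.

Let $A_j(S)$ be the multiset of labels of the $\min\{K,|S|\}$ points of $S$ nearest to $X'_j$. A *$K$NN utility* has the form
$$\nu(S)=\frac1T\sum_{j=1}^T\varphi(A_j(S);Y'_j),\qquad 0\le\varphi\le1 .$$
The *soft utility* of [1] takes $\varphi(A;y)$ to be the multiplicity of $y$ in $A$, divided by $K$.

For labels $\pm1$, we call $\varphi$ a *voting rule* if, whenever $|A|<K$,
$$v(A):=\varphi(A\cup\{+\};+)-\varphi(A\cup\{-\};+)=\varphi(A\cup\{-\};-)-\varphi(A\cup\{+\};-)\ge0,$$
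and for each size $0,\dots,K-1$ some $A$ of that size has $v(A)>0$. The soft utility is a voting rule. So is the accuracy of majority vote, with ties counted as one half.

### 2.2 Semivalues

Let $\Delta_k(i)$ be the average of $\nu(S\cup\{i\})-\nu(S)$ over all $S\not\ni i$ of size $k-1$. A *semivalue* specifies a probability vector $(\pi_1,\dots,\pi_N)$ for each $N$, and sets
$$s_i=\sum_{k=1}^N\pi_k\Delta_k(i).$$
We call it *classical* if, as in [5], there is one probability measure $\xi$ on $[0,1]$ such that for all $N$
$$\pi_k=\int\binom{N-1}{k-1}\tau^{k-1}(1-\tau)^{N-k}\,\xi(d\tau).$$
The SV has uniform $\xi$, so $\pi_k=1/N$. Banzhaf and leave-one-out have point masses at $1/2$ and $1$. Beta$(\alpha,\beta)$ has density proportional to $\tau^{\beta-1}(1-\tau)^{\alpha-1}$ [3].

Define
$$\Lambda=\sum_k\frac{\pi_k}{k},\qquad \lambda_k=\frac{\pi_k}{k\Lambda}.$$
The *effective size* $\kappa$ is a random integer with $P(\kappa=k)=\lambda_k$. Note that $\mathbb E\kappa/N=1/(N\Lambda)$. For the SV, $\Lambda=H_N/N$ and $\lambda_k=1/(kH_N)$, where $H_N$ is the harmonic number.

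### 2.3 Consistency

In the *binary model*, labels are $\pm1$, $p=q=\eta$, and $\varphi$ is a voting rule. A point $(x,y)$ is *clean* if $\eta_y(x)\ge1/2$, and *mislabeled* otherwise. If a true label is flipped with a feature-dependent probability below $1/2$, the mislabeled points are exactly the flipped ones. For a margin $\gamma\ge0$, let
$$\mathrm{err}_N(\gamma)=P\big(\eta_{Y_1}(X_1)<\tfrac12-\gamma,\ \ Z_2\text{ is clean},\ \ s_1\ge s_2\big).$$
A valuation is *universally consistent* if $\mathrm{err}_N(0)\to0$ for every $(\mu,\eta)$. Equivalently, its area under the ROC curve for detecting mislabeled points tends to one whenever such points occur.

## 3 Consistent Values for KNN Classifiers

### 3.1 The Characterization

**Theorem 1.** *In the binary model, a semivalue is universally consistent if and only if*
$$\kappa\to\infty\quad\text{and}\quad\kappa/N\to0\qquad\text{in probability.}\tag{1}$$

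**Corollary 1.** *The SV is universally consistent. The Banzhaf and leave-one-out values are not. Beta$(\alpha,\beta)$ is universally consistent if and only if $\beta=1$.*

*Proof.* Condition (1) says that $\lambda_k\to0$ for each fixed $k$ and that $N\Lambda\to\infty$. Banzhaf and leave-one-out have $N\Lambda\le2$. For Beta$(\alpha,\beta)$, Stirling's formula gives $\pi_k\asymp k^{\beta-1}(N-k+1)^{\alpha-1}N^{1-\alpha-\beta}$. Thus $\lambda_1\asymp1$ if $\beta<1$, and $N\Lambda\asymp1$ if $\beta>1$. If $\beta=1$, which includes the SV, then $N\Lambda\asymp\log N$ and $\lambda_k=O(1/\log N)$ for fixed $k$. ∎

The proof of Theorem 1 factors a value into a label term and a geometric term. The label term is
$$g(x,y)=K\,\mathbb E\big[\varphi(\{y,Y^2,\dots,Y^K\};Y')-\varphi(\{Y^1,\dots,Y^K\};Y')\big],$$
where $Y^1,\dots,Y^K\sim p(x)$ and $Y'\sim q(x)$ are independent. For the soft utility, $g(x,y)=q_y(x)-\langle p(x),q(x)\rangle$. In the binary model,
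$$g(x,y)=K\,(2\eta_y(x)-1)(1-\eta_y(x))\,\mathbb E\,v(\{Y^2,\dots,Y^K\}).\tag{2}$$
So, almost surely, $g(Z_1)\ge0$ if $Z_1$ is clean and $g(Z_1)<0$ if it is mislabeled.

The geometric term measures how often $x$ serves as a neighbor. For a continuous nonincreasing probability density $w$ on $[0,1]$, let
$$h_w(x)=\int w(U(t,x))\,\mu(dt).$$
We use the densities $w_k(u)=\frac{k}{\min\{K,k\}}P(\mathrm{Bin}(k-1,u)<K)$, and write $h_k=h_{w_k}$ and $h=\sum_k\lambda_kh_k$. Thus $h=h_w$ for $w=\sum_k\lambda_kw_k$.

To measure bias, let $t\sim\mu$ be independent of the sample, and let $X_{(1)},X_{(2)},\dots$ be $X_1,\dots,X_k$ in order from $t$. For $k>K$, put
$$\Xi=\sum_{r=1}^{K+1}\big(\|p(X_{(r)})-p(t)\|_1+\|q(X_{(r)})-q(t)\|_1\big),\qquad\varepsilon_k=\mathbb E\,\Xi.$$
For $k\le K$, put $\varepsilon_k=1$.

**Theorem 2.** *For every $K$NN utility, distribution and semivalue, and all $N,T\ge1$,*
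$$R_N:=\mathbb E\Big|\frac{s_1}{\Lambda}-h(X_1)g(Z_1)\Big|\le C\,\mathbb E\Big[\varepsilon_\kappa+\sqrt{\frac{\kappa}{\min\{N,T\}}}\Big],$$
*where $C$ depends only on $d$ and $K$.*

We need two lemmas. The first says that the geometric term is bounded and rarely small. Parts (a) and (c) are forms of Stone's lemma [6, 7]. Part (b) is the reverse bound that a ranking requires.

**Lemma 1.** *Let $\Gamma=5^d+2$. For every $\mu$ and $w$:*

*(a) $\int h_w\,d\mu=1$ and $h_w\le\Gamma$.*

*(b) $\mu\{h_w\le\delta\}\le4\Gamma\delta$ for all $\delta>0$.*

*(c) $\mathbb E|f(X_{(r)})-f(t)|\to0$ as $k\to\infty$, for each fixed $r$ and bounded measurable $f$ on $\mathbb R^d$. In particular, $\varepsilon_k\to0$.*

The second shows that both halves of (1) are needed. For $0<\gamma\le1/16$, let $P_\gamma$ have features uniform on $[0,1]$, viewed as a segment of a coordinate axis, and
$$\eta_+(x)=\min\big\{\tfrac34,\ \tfrac12-2\gamma+(x-\tfrac12)_+\big\}.$$

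**Lemma 2.** *For each fixed $k$ there is $c>0$ with the following property. For all large $N$ and every semivalue, if*
$$0<\gamma\le c\max\{\lambda_k,\ 1/(N\Lambda)\},$$
*then $\mathrm{err}_N(\gamma)\ge c$ under $P_\gamma$.*

*Proof of Theorem 1.* Fix $\delta,\zeta>0$. Suppose that $g(Z_1)\le-\zeta$, $h(X_1)>\delta$, $Z_2$ is clean, and $s_1\ge s_2$. Then the errors $|s_i/\Lambda-h(X_i)g(Z_i)|$ for $i=1,2$ sum to at least $\delta\zeta$. Lemma 1(b) and Markov's inequality give
$$\mathrm{err}_N(\gamma)\le P\big(\eta_{Y_1}(X_1)<\tfrac12-\gamma,\ g(Z_1)>-\zeta\big)+4\Gamma\delta+\frac{2R_N}{\delta\zeta}.\tag{3}$$
Under (1), Theorem 2 and Lemma 1(c) give $R_N\to0$. For $\gamma=0$, the first term of (3) is $P(-\zeta<g(Z_1)<0)$. Letting $N\to\infty$ and then $\delta,\zeta\to0$ proves consistency.

If (1) fails, then for some fixed $k$ the maximum in Lemma 2 is bounded away from zero along a subsequence. For one small fixed $\gamma$, the distribution $P_\gamma$ then has $\mathrm{err}_N(0)\ge\mathrm{err}_N(\gamma)\ge c$ along that subsequence. ∎

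### 3.2 The Factorization

*Proof of Theorem 2.* Since $s_1/\Lambda=\sum_k\lambda_k\,k\Delta_k(1)$, it suffices to bound $\mathbb E|k\Delta_k(1)-h_k(X_1)g(Z_1)|$ for each $k$.

Take one test point $(t,Y')$. Let $D$ be the change in its score when $Z_1$ joins $Z_2,\dots,Z_k$. Let $F$ be the event that $X_1$ is among the $K$ nearest to $t$ of $X_1,\dots,X_k$. Then $|D|\le\mathbf 1_F$ and $P(F)\le K/k$. Also,
$$P(F\mid t,X_1)=P\big(\mathrm{Bin}(k-1,U(t,X_1))<K\big)\le2^Ke^{-(k-1)U(t,X_1)/2}.\tag{4}$$

*Test noise.* Let $\bar\Delta_k$ be the mean of $\Delta_k(1)$ given the training set. Given that set, $\Delta_k(1)$ is an average of $T$ independent terms. By Jensen's inequality, each term has unconditional second moment at most $\mathbb ED^2\le K/k$. Hence $k\,\mathbb E|\Delta_k(1)-\bar\Delta_k|\le\sqrt{Kk/T}$.

*Training noise.* Let $k\ge2$ and $V=P(F\mid X_1,\dots,X_k)$. Minkowski's integral inequality, (4) and Lemma 1(a) give
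$$\mathbb E[V^2\mid X_1]^{1/2}\le\int P(F\mid t,X_1)^{1/2}\mu(dt)\le\Gamma\,2^{K/2}\int_0^1e^{-(k-1)u/4}du\le\frac Ck.\tag{5}$$
Given $Z_1$, the variable $\bar\Delta_k$ is a U-statistic of order $k-1$ in $N-1$ observations, and its kernel is bounded in absolute value by $V$. A U-statistic of order $m$ in $n$ i.i.d. observations has variance at most $m/n$ times that of its kernel [8]. Therefore
$$k\,\mathbb E\big|\bar\Delta_k-\mathbb E[D\mid Z_1]\big|\le C\sqrt{k/N}.$$
For $k=1$ the left side is zero.

*Bias.* For $k\le K$, both $k\,\mathbb E[D\mid Z_1]$ and $h_kg$ are bounded by a constant. Let $k>K$, and condition on all features and on $Y_1$. On $F$, the variable $D$ depends only on $Y'$ and the labels of the $K$ nearest other points. These points, together with $X_1$, are $X_{(1)},\dots,X_{(K+1)}$.

Replace the laws of these labels by $q(X_1)$ and $p(X_1)$, respectively. The conditional mean of $D$ becomes $g(Z_1)/K$. It changes by at most the sum of the $\ell_1$ distances between the old and new laws, which is at most $K\Xi$. Since $h_k(X_1)=(k/K)P(F\mid X_1)$,
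$$\mathbb E\big|k\,\mathbb E[D\mid Z_1]-h_k(X_1)g(Z_1)\big|\le kK\,\mathbb E[\mathbf 1_F\,\Xi]=K^2\varepsilon_k.$$
The equality holds because $\Xi$ is symmetric in $X_1,\dots,X_k$. Adding the three bounds proves the theorem. ∎

## 4 Optimal Rates

Let $d\ge2$. Let $\mathcal L$ be the class of binary distributions on $[0,1]^d$ with arbitrary $\mu$ and 1-Lipschitz $\eta_+$. A *valuation method* is any rule that computes scores $s_i$ from the training and test data and treats the training points symmetrically. It *resolves* a sequence of margins $\gamma_N>0$ if $\sup_{\mathcal L}\mathrm{err}_N(\gamma_N)\to0$.

**Theorem 3.** *In the binary model:*

*(i) The SV resolves $\gamma_N$ whenever $\gamma_N\log N\to\infty$.*

*(ii) No classical semivalue resolves any $\gamma_N=o(1/\log N)$.*

*(iii) The semivalue with all its weight on $k=\lceil N^{d/(d+2)}\rceil$ is universally consistent. It resolves $\gamma_N$ whenever $\gamma_NN^{1/(d+2)}\to\infty$.*

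*(iv) No valuation method resolves any $\gamma_N=O(N^{-1/(d+2)})$.*

The proof is in Appendix C. Part (ii) comes from a conflict between the two quantities in Lemma 2. For a classical semivalue, $\lambda_1/N$ is the relative increment of $N\Lambda$, so a small $\lambda_1$ prevents $N\Lambda$ from growing. The SV is the only classical semivalue that makes the two quantities equal for every $N$. Indeed, equality means $\int(1-\tau)^{N-1}d\xi=1/N$, and these moments determine $\xi$.

For the soft utility, Algorithm 1 computes the value in (iii) exactly, in $O(N\log N)$ arithmetic operations per test point.

> **Algorithm 1: Rate-optimal values for the soft utility.**
>
> 1. Set $k=\lceil N^{d/(d+2)}\rceil$. For $r=1,\dots,N$, compute $\omega_r=\frac1K\sum_{m<K}\binom{r-1}{m}\binom{N-r}{k-1-m}\big/\binom{N-1}{k-1}$.
> 2. For each test point, sort the training indices by distance as $\alpha_1,\dots,\alpha_N$. Let $a_r=1$ if point $\alpha_r$ has the test label, and $a_r=0$ otherwise.
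> 3. Set $s_{\alpha_N}=a_N\omega_N$ and $s_{\alpha_r}=s_{\alpha_{r+1}}+(a_r-a_{r+1})\,\omega_r$.
> 4. Average the results over the test points.

This is the recursion of [1], which has $\omega_r=1/\max\{K,r\}$, with different coefficients. Its correctness rests on the semivalue form of Lemma 1 of [1]. Let $S_0$ be the random coalition that point $i$ joins in the definition of $s_i$, and let $S=S_0\setminus\{j\}$. Pair $S_0$ with the coalition for $j$ obtained by exchanging $i$ and $j$. Whether or not $j\in S_0$, the two marginal contributions differ by $\nu(S\cup\{i\})-\nu(S\cup\{j\})$. So
$$s_i-s_j=\mathbb E_S\big[\nu(S\cup\{i\})-\nu(S\cup\{j\})\big].\tag{6}$$
For one test point and $(i,j)=(\alpha_r,\alpha_{r+1})$, the bracket is $(a_r-a_{r+1})/K$ if $S_0$ contains fewer than $K$ of the first $r-1$ points, and zero otherwise. That event has probability $K\omega_r$. The farthest point contributes $a_N/K$ if $|S_0|<K$, and zero otherwise. This proves step 3.

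## 5 The Limit of the KNN Shapley Value

The factor $h$ in Theorem 2 depends on the geometry of $\mu$. For the SV it averages out in great generality. Say that $\mu$ has *positive local dimension* if, for $\mu$-almost every $x$,
$$\underline{\dim}(x):=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}>0,$$
where $B(x,r)$ is the closed ball. Examples include all densities, densities on curves and surfaces, and the Cantor measure.

**Theorem 4.** *If $\mu$ has positive local dimension, then for every $K$NN utility and all label laws $p,q$, the SV satisfies*
$$\mathbb E\sum_{i=1}^N\Big|s_i-\frac{\log N}{N}\,g(X_i,Y_i)\Big|=o(\log N).$$
*Without the assumption on $\mu$, the conclusion can fail in $\mathbb R^2$.*

The proof is in Appendix D. Its main step shows that, for any measure, thin spherical shells around a typical point carry little mass at most scales.

For the soft utility in the binary model, $g=(2\eta_y-1)(1-\eta_y)$. Suppose $\mathbb E|g|>0$. Theorem 4 then has three consequences for a market.

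- **Value is not monotone in label reliability.** The first-order value peaks at $\eta_y=3/4$ and vanishes at $\eta_y=1$.
- **Transfers exceed the budget.** Although $\sum_is_i\le1$, we have $\mathbb E\sum_i|s_i|\sim\mathbb E|g|\log N$.
- **Clipping removes the income of noiseless data.** If negative values are set to zero and the rest are rescaled, the region where $\eta_+\in\{0,1\}$ receives a vanishing share of the payment.

## 6 Extensions

**Many Classes.** Take the soft utility and any number of classes. Suppose test labels are a function $y^*(x)$ of the feature, and training labels are corrupted arbitrarily, subject to $p_{y^*(x)}(x)>0$. Then $g(x,y)=\mathbf 1[y=y^*(x)]-p_{y^*(x)}(x)$, which is negative exactly for wrong labels. The argument for (3) applies unchanged. Under (1), the probability that point 1 is wrong, point 2 is right and $s_1\ge s_2$ tends to zero.

**Small Test Sets and Data Cleaning.** With fixed $K$, the $K$NN classifier generally misses the Bayes risk [7]. Removing low-value points repairs this. The following is proved in Appendix E.

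**Theorem 5.** *Consider the binary model with any distribution.*

*(a) For the SV, $\mathrm{err}_N(0)\to0$ whenever $N,T\to\infty$, at any relative speed.*

*(b) Take any valuation method with $\mathrm{err}_N(0)\to0$, and let $S_m$ be the $m$ points of highest value. Choose $m$ to minimize the error of majority-vote $K$NN trained on $S_m$, measured on a fresh sample of size $n$ with $n/\log N\to\infty$. The risk of the resulting classifier converges in probability to the Bayes risk.*

## 7 Related Work

Much of the theory after [1] concerns computation. It covers weighted classifiers [12], weighted regression [13] and Banzhaf values [14]. These works compute a value for a given dataset, whereas we ask what that value reveals about the labels.

Kwon and Zou [3] studied $\Delta_k$ as a U-statistic, for $k=o(\sqrt N)$ and under a variance condition. We take that viewpoint from them. In their label-noise experiments, Beta values with $\beta=1$ have average F1 scores of 0.41–0.46, against 0.18–0.26 for $\beta>1$ and leave-one-out. This split agrees with Corollary 1, although their learner is logistic regression and a fixed small coalition size also performs well there. Wang and Jia [4] show that Banzhaf is the semivalue most robust to perturbations of the utility, which is a different criterion. Wang et al. [15] show that, for unrestricted utilities, Shapley-based selection can be no better than random.

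The closest limit theorems are recent. Tamine et al. [10] derive a leading term of order $(\log N)/N$ for utilities that are smooth functions of a kernel mean embedding, so the harmonic scaling itself is known. Liu et al. [11] obtain population limits of classical semivalues for penalized risk minimization and gradient flow. Both rely on differentiating the utility as a function of an embedding. Neither treats $K$NN utilities, ranking consistency or lower bounds for detection.

Condition (1) resembles Stone's consistency conditions [6] and the subsample conditions for bagged nearest neighbors [16, 17]. Those results concern prediction at a test point. A value instead aggregates over all test points that use a given training point, which is why $h$ appears. Devroye et al. [9] prove that $h_k\to1$ almost everywhere when $K=1$ and $\mu$ has a density. Appendix D proves a scale-averaged version without a density. The idea that averaging over scales restores symmetry for general measures appears in work of Mörters and Preiss [18]; we do not use their results. Theorem 3(iv) is an Assouad-type argument [19].

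## 8 Conclusion

For nearest neighbor utilities, the effective coalition size decides whether a semivalue finds mislabeled data. The SV does so for every distribution, at the best rate available to a classical semivalue. A single well-chosen coalition size achieves the optimal rate at the same computational cost. Growing dimension and nonlocal learners remain open.

## Appendix A: Proof of Lemma 1

Partition the unit sphere into at most $5^d$ Borel sets, within each of which all distances are less than one. Given a marked point $z$, these define cones with apex $z$. Add two more "cones," consisting of the points at the location of $z$ with a larger mark and with a smaller mark. Then
$$t,t'\text{ in the same cone and }t'\prec_z t\quad\Longrightarrow\quad t'\prec_t z.\tag{7}$$
This is clear for the two added cones. For the others, it follows from $|re-r'e'|\le(r-r')+r'|e-e'|<r$, where $0<r'\le r$ and $e,e'$ are unit vectors in the same set.

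For $u\in(0,1]$, let $\psi_u(x)=\mu\{t:U(t,x)\le u\}/u$. Let $R$ be a measurable subset of one cone on which $U(\cdot,z)\le u$.

For $t\in R$, (7) gives $\mu\{t'\in R:t'\prec_zt\}\le u$. Ties are null, so the supremum of the left side over $t\in R$ is $\mu(R)$. Hence $\mu(R)\le u$, and summing over cones gives $\psi_u\le\Gamma$.

Now suppose also that $R\subseteq A:=\{\psi_u\le\delta\}$. If $t,t'\in R$ and $t'\prec_zt$, then (7) gives $U(t,t')\le u$. So $\mu\{t\in R:t'\prec_zt\}\le u\psi_u(t')\le u\delta$. Taking the supremum over $t'\in R$ gives $\mu(R)\le u\delta$. Therefore
$$u\,\mu(A)=\int\mu\{t\in A:U(t,z)\le u\}\,\mu(dz)\le\Gamma u\delta,$$
that is, $\mu\{\psi_u\le\delta\}\le\Gamma\delta$.

The density $w$ is a mixture of uniform densities on intervals $[0,u]$, so $h_w$ is a mixture of the $\psi_u$. Since $\int\psi_u\,d\mu=1$, this proves (a). If $h_w(x)\le\delta$, then the $u$ with $\psi_u(x)\le2\delta$ have mixing probability at least $1/2$. Integrating over $x$ proves (b).

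For (c), part (a) with $r$ in place of $K$ gives $\mathbb E|f(X_{(r)})|\le r\Gamma\int|f|\,d\mu$ for $k\ge r$. By density in $L^1(\mu)$, it suffices to treat bounded continuous $f$. For these the claim holds because $X_{(r)}\to t$ almost surely when $t$ is in the support of $\mu$. ∎

## Appendix B: Proof of Lemma 2

Write $M=\max\{\lambda_k,1/(N\Lambda)\}\le1$. Let $B$ be the event $X_1,X_2\in[0,1/2]$. On that interval the label $-$ is clean, and the label $+$ is mislabeled with margin greater than $\gamma$.

**Exchanging two labels.** Let $D^{+-}$ and $D^{-+}$ be the values of $s_1-s_2$ when $(Y_1,Y_2)$ is set to $(+,-)$ and to $(-,+)$. Put $G=D^{+-}-D^{-+}$. On $B\cap\{G\ge0\}$, at least one of the two labelings gives the mislabeled point a value at least that of the clean point. Each labeling has conditional probability at least $1/8$. By symmetry,
$$\mathrm{err}_N(\gamma)\ge P(B,\ G\ge0)/16.\tag{8}$$

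Apply (6) with $(i,j)=(1,2)$. The definition of a voting rule gives
$$G=\frac1T\sum_{j=1}^TY'_j\,(c_{j1}+c_{j2}),\qquad c_{ji}=\mathbb E_S\big[\mathbf 1[i\text{ is among the $K$ nearest to }X'_j\text{ in }S\cup\{i\}]\ v(A)\big],$$
where $A$ holds the labels of the $\min\{K-1,|S|\}$ points of $S$ nearest to $X'_j$.

The $c_{ji}$ lie in $[0,1]$ and do not depend on the test labels. Since $|S|+1\ge(|S_0|+1)/2$, we have $\mathbb Ec_{ji}\le2K\Lambda$. All label probabilities are at least $1/4$. So there is a constant $v_0>0$ such that $v(A)$ has mean at least $v_0$, given $S$ and all features.

Generate each test label as follows. With probability $|2\eta_+(X'_j)-1|$ it is *forced* to be the more likely label, and otherwise it is a fair coin. Accordingly, write $G=G_+-G_-+G_0$, where $G_\pm\ge0$ collect the labels forced to $\pm$. Given everything except the coins, $G_0$ is symmetric. A label is forced to $-$ with conditional probability at most $4\gamma$, so
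$$\mathbb EG_-\le16K\gamma\Lambda.\tag{9}$$
We claim that, for some constant $c_1>0$,
$$P(B,\ G_++G_0\ge c_1M\Lambda)\ge c_1.\tag{10}$$

**Case 1: $M=\lambda_k$.** Keep only the terms $c_{j1}$ and the coalitions with $|S_0|=k-1$. This gives $G_+\ge\pi_kJ$, where $J\in[0,1]$ is the corresponding average over test points and such coalitions.

With probability bounded below, all of the following hold: $B$ occurs, $X_1\ge1/4$, $2\notin S_0$, all features in $S_0$ are below $1/4$, $X'_j\ge7/8$, and $Y'_j$ is forced to $+$. Point 1 is then nearest to $X'_j$ in $S\cup\{1\}$. Hence $\mathbb E[J\mathbf 1_B]\ge2c_2$ for a constant $c_2>0$, and so $P(B,J\ge c_2)\ge c_2$. Conditionally, $G_0\ge0$ with probability at least $1/2$. Since $\pi_k\ge\lambda_k\Lambda$, (10) follows.

**Case 2: $M=1/(N\Lambda)$.** Since $T\ge aN$, the following event has probability bounded below: $B$ occurs, $X_1\in[1/8,3/8]$, no other training feature is within $2/N$ of $X_1$, and some test feature is within $1/N$ of $X_1$.

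Let $j$ be the first such test index. Point 1 is its nearest neighbor, so $c_{j1}$ has conditional mean at least $v_0$. Thus $c_{j1}\ge v_0/2$ with probability at least $v_0/2$. Independently, $Y'_j$ is a coin showing $+$ with probability at least $3/8$. The other coins contribute a nonnegative amount with probability at least $1/2$. In that event $G_0\ge v_0/(2T)\ge v_0M\Lambda/(2b)$, which proves (10).

Finally, let $\gamma\le c_1^2M/(32K)$. Then (9) gives $P(G_->c_1M\Lambda)\le c_1/2$. With (10) this yields $P(B,G\ge0)\ge c_1/2$, and (8) completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Parts (i) and (iii).** For $r\le\sqrt d$, partition $[0,1]^d$ into at most $Cr^{-d}$ cells $Q$ of diameter at most $r$. Then
$$P(|X_{(K+1)}-t|>r)\le\sum_Q\mu(Q)\,2^Ke^{-k\mu(Q)/2}\le\frac{C}{kr^d}.$$
Integrating the minimum of this bound and one gives $\varepsilon_k\le Ck^{-1/d}$ on $\mathcal L$. Theorem 2 now gives $R_N\le C/H_N$ for the SV, and $R_N\le CN^{-1/(d+2)}$ for the semivalue in (iii).

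Fix $\delta<1/2$. We have $P(\eta_{Y_1}(X_1)<\delta)\le\delta$. By (2), there is $c_\delta>0$ such that $g\le-c_\delta\gamma$ whenever $\delta\le\eta_y<1/2-\gamma$. Taking $\zeta=c_\delta\gamma$ in (3) gives
$$\mathrm{err}_N(\gamma)\le(1+4\Gamma)\delta+\frac{2R_N}{\delta c_\delta\gamma}.$$
Both rates follow by letting $N\to\infty$ and then $\delta\to0$. Universal consistency in (iii) follows from Theorem 1.

**Part (ii).** Put $W_N=N\Lambda$. For a classical semivalue, the binomial theorem gives
$$W_N=\sum_{n=1}^N\int(1-\tau)^{n-1}\xi(d\tau),\qquad\text{so}\qquad\frac{W_N-W_{N-1}}{W_N}=\frac{\lambda_1}{N}.$$
Suppose it resolves some $\gamma_N=o(1/\log N)$. Since $P_\gamma\in\mathcal L$, Lemma 2 with $k=1$ forces both $\lambda_1=o(1/\log N)$ and $W_N/\log N\to\infty$. The first gives $\log(W_N/W_{N-1})=o(1/(N\log N))$. Summing, $\log W_N=o(\log\log N)$, which contradicts the second.

**Part (iv).** By monotonicity in $\gamma$, we may take $\gamma=C_0N^{-1/(d+2)}$ for a constant $C_0$. Let $\mu$ be uniform on a grid of $M=\lfloor1/(4\gamma)\rfloor^d$ locations with spacing $4\gamma$. Set $\eta_+(x)=1/2+2\gamma\sigma_x$, with independent fair signs $\sigma_x$. Each choice of signs extends to a member of $\mathcal L$.

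Given the data, the signs are independent. The posterior log-odds of $\sigma_x$ is $L_x\log\frac{1+4\gamma}{1-4\gamma}$, where $L_x$ is the sum of the training and test labels at $x$. With $n=N+T$, we have $\gamma^2n/M=O(1)$, and so
$$\gamma^2\,\mathbb EL_{X_1}^2\le C\gamma^2\big(1+n/M+\gamma^2n^2/M^2\big)=O(1).$$
Thus, with probability at least $1/2$, points 1 and 2 lie at different locations and both log-odds are bounded by a constant. In that case there is posterior probability at least $c$ that the point with the higher score is mislabeled and the other is clean. (If the scores tie, choose either point.) By symmetry, the average of $\mathrm{err}_N(\gamma)$ over the signs is at least $c/4$. ∎

## Appendix D: Proof of Theorem 4

By Theorem 2 and Lemma 1(c), it suffices to show that $h\to1$ in $L^1(\mu)$. Put $L=\log N$ and
$$w^*(u)=\frac{1}{(L+1)\max\{u,1/N\}},\qquad h^*=h_{w^*}.$$
Since $\sum_{k\ge1}P(\mathrm{Bin}(k-1,u)<K)=K/u$, the Shapley density $w=\sum_k\lambda_kw_k$ satisfies $w\le(K+(L+1)w^*)/H_N$. Both $w$ and $w^*$ are probability densities, so $\|h-h^*\|_{L^1(\mu)}\le\|w-w^*\|_1\to0$. As $\int h^*d\mu=1$, it remains to prove
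$$\limsup_{N\to\infty}\int(h^*)^2d\mu\le1.\tag{11}$$

### D.1 Reduction to Thin Shells

Fix $\epsilon\in(0,1/2)$ and $\theta\in(0,1)$. Define the shell
$$\mathrm{Sh}(t,x)=\big\{z:\big||z-t|-|x-t|\big|\le\theta|x-t|\big\}.$$
Call $(t,x)$ *crowded* if $\mu(\mathrm{Sh}(t,x))>\epsilon\,U(t,x)$. Let $\Pi$ be the probability measure $w^*(U(t,x))\mu(dt)\mu(dx)$.

By symmetry, $\int(h^*)^2d\mu$ is at most twice the integral of $w^*(U(t,x))\,w^*(U(t',x))$ over triples with $|t'-x|\le|t-x|$. These distances are almost surely positive, because positive local dimension excludes atoms. Split the triples into three classes.

1. *The pair $(t,x)$ is crowded.* Integrating over $t'$ bounds the contribution by $\Gamma\,\Pi(\text{crowded})$.

2. *We have $|t'-x|>\theta|t-x|/2$.* For fixed $(t,x)$, partition the range of $t'$ into $C(d,\theta)$ sets $Q$ of diameter at most $\theta|t-x|/2$. For $t'\in Q$ we have $U(t',x)\ge\mu(Q)$. The contribution is therefore at most $C(d,\theta)/(L+1)$.

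3. *Neither holds.* Then $t'$, and all points between $x$ and $t'$ in the order from $t$, lie in $\mathrm{Sh}(t,x)$. So $|U(t,t')-U(t,x)|\le\epsilon U(t,x)$, which gives $w^*(U(t,x))\le(1+\epsilon)w^*(U(t,t'))$. The points preceding $x$ from $t'$ also lie in the shell, so $U(t',x)\le\epsilon U(t,x)\le U(t,t')$. Under $\mu^{\otimes3}$, the variables $U(t,t')$ and $U(t',x)$ are independent and uniform. The contribution is at most
$$(1+\epsilon)\iint_{u'\le u}w^*(u)w^*(u')\,du\,du'=\frac{1+\epsilon}{2}.$$

Hence (11) follows once we show, for each $\epsilon$, that
$$\lim_{\theta\to0}\limsup_{N\to\infty}\Pi(\text{crowded})=0.\tag{12}$$

### D.2 Crowded Pairs Are Rare

Let $\rho_j=2^{-j}$, and define
$$I_j=\iint\frac{\mathbf 1[(t,x)\text{ crowded},\ \rho_{j+1}<|t-x|\le\rho_j]}{U(t,x)}\,\mu(dt)\mu(dx),\qquad\bar I=\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}I_j.$$
Fix $A>0$ and take $n=\lceil AL\rceil$. Pairs with $|t-x|>1$ have $U(t,x)\ge\mu(B(t,1))>0$, so their $\Pi$-mass tends to zero by dominated convergence. If $\underline{\dim}(t)>1/(A\log2)$, then $\mu(B(t,\rho_n))\le1/N$ for large $N$. For such $t$, $\Pi(|t-x|\le\rho_n\mid t)\le1/(L+1)$. Consequently,
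$$\limsup_N\Pi(\text{crowded})\le\mu\{\underline{\dim}\le1/(A\log2)\}+A\bar I.$$
The first term vanishes as $A\to\infty$. So it suffices to prove that $\bar I\to0$ as $\theta\to0$. This holds for every $\mu$. In the rest of this subsection, $C$ depends only on $d$.

**Passing to cubes.** Let $Q_j(t)$ be the half-open dyadic cube of side $\rho_j$ containing $t$. For a dyadic cube $Q$, let $Q^*$ be the concentric cube with five times the side. Then $B(t,2\rho_j)\subseteq Q_j(t)^*$. The enlarged cubes of one level cover each point $5^d$ times.

Draw $t\sim\mu$. Given $t$, draw $x_j,z_j$ from $\mu(\cdot\mid Q_j(t)^*)$, independently of each other and across $j$. Let $F_j$ be the event
$$\rho_{j+1}<|t-x_j|\le\rho_j\quad\text{and}\quad z_j\in\mathrm{Sh}(t,x_j).$$
For every $M>1$,
$$I_j\le\frac CM+\frac{M^2}{\epsilon}P(F_j).\tag{13}$$
To see this, consider first the pairs with $U(t,x)<\mu(Q_j(t)^*)/M$. For fixed $t$, such $x$ have mass at most $\mu(Q_j(t)^*)/M$, and $U(t,x)\ge\mu(B(t,\rho_{j+1}))$ on the annulus. Cutting a level-$j$ cube $Q$ into $C$ pieces of diameter at most $\rho_{j+1}$ shows that $\int_Q\mu(dt)/\mu(B(t,\rho_{j+1}))\le C$. These pairs therefore contribute at most $C\sum_Q\mu(Q^*)/M\le C/M$.

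For the other pairs, the integrand is at most $\mu(\mathrm{Sh})/(\epsilon U^2)\le M^2\mu(\mathrm{Sh})/(\epsilon\,\mu(Q_j(t)^*)^2)$. Its integral over the annulus is $M^2P(F_j)/\epsilon$. This proves (13).

Fix positive integers $m,J$, and let $\theta\le2^{-m-J-1}$. We split $F_j$ according to $|x_j-z_j|$.

**Close pairs.** Write $b_j(x)=\mu(B(x,\rho_j))$. On $F_j$ we have $\mu(Q_j(t)^*)\ge b_j(x_j)$. Hence
$$P(F_j,\ |x_j-z_j|\le\rho_{j+m})\le\int\frac{(b_j-b_{j+1})\,b_{j+m}}{b_j^2}\,d\mu.$$
For $j_0\le j<j_0+m$, the integrand is at most $b_{j_0+m}(1/b_{j+1}-1/b_j)$. This telescopes, so any $m$ consecutive probabilities sum to at most one.

**Separated pairs.** Let $E_j=F_j\cap\{|x_j-z_j|>\rho_{j+m}\}$. Let $\mathcal B_j$ be the hyperplane bisecting $x_j$ and $z_j$, with unit normal $n_j$. On $E_j$,
$$\operatorname{dist}(t,\mathcal B_j)=\frac{\big||z_j-t|^2-|x_j-t|^2\big|}{2|x_j-z_j|}\le\frac{3\theta\rho_j^2}{2\rho_{j+m}}\le\rho_{j+J}.$$
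We show that the normals at different scales are nearly orthogonal on average, which limits how many of the $E_j$ can occur.

Fix $j$. For $j<l<j+J$, set
$$f_l(z)=\rho_l^{-2}\operatorname{dist}(z,\mathcal B_j)^2\ \mathbf 1\big[\operatorname{dist}(z,\mathcal B_j)\le4\sqrt d\,\rho_l\big].$$
A geometric sum gives $\sum_lf_l\le C$ pointwise. The points $x_l,z_l$ are within $3\sqrt d\,\rho_l$ of $t$. On $E_j$ they are therefore within $4\sqrt d\,\rho_l$ of $\mathcal B_j$. So on $E_j\cap E_l$,
$$\langle n_j,n_l\rangle^2\le\frac{\big(\operatorname{dist}(x_l,\mathcal B_j)+\operatorname{dist}(z_l,\mathcal B_j)\big)^2}{\rho_{l+m}^2}\le2\cdot4^m\big(f_l(x_l)+f_l(z_l)\big).$$

Condition on $Q_j(t)=Q$ and on $(x_j,z_j)$. This fixes $\mathcal B_j$, and $t$ still has law $\mu(\cdot\mid Q)$. The conditional density of $x_l$, or of $z_l$, with respect to $\mu$ is
$$\sum_{Q'}\frac{\mu(Q')}{\mu(Q)}\,\frac{\mathbf 1_{Q'^*}}{\mu(Q'^*)}\le\frac{5^d\,\mathbf 1_{Q^*}}{\mu(Q)},$$
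where $Q'$ ranges over the level-$l$ subcubes of $Q$ with positive mass. This bound does not depend on $l$. So $\sum_l(f_l(x_l)+f_l(z_l))$ has conditional mean at most $C\mu(Q^*)/\mu(Q)$. Averaging over $Q$ gives
$$\sum_{j<l<j+J}\mathbb E\big[\mathbf 1_{E_j}\mathbf 1_{E_l}\langle n_j,n_l\rangle^2\big]\le C4^m.$$

Over any block of $J$ consecutive scales, form the matrix $\Sigma=\sum_j\mathbf 1_{E_j}n_jn_j^\top$. Since $(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}(\Sigma^2)$,
$$\sum_jP(E_j)=\mathbb E\operatorname{tr}\Sigma\le\big(d\,\mathbb E\operatorname{tr}(\Sigma^2)\big)^{1/2}\le C2^m\sqrt J.$$

Combining the two cases with (13) gives
$$\bar I\le\frac CM+\frac{M^2}{\epsilon}\Big(\frac1m+\frac{C2^m}{\sqrt J}\Big)\qquad\text{for all }\theta\le2^{-m-J-1}.$$
Choose $M$, then $m$, then $J$ large. This proves (12), and with it the first assertion of Theorem 4.

### D.3 The Assumption Cannot Be Dropped

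Let $e_0,e_1,e_2$ be unit vectors in the plane at angles $0,60^\circ,-60^\circ$, and let $a_j=10^{-j}e_{j\bmod3}$. For $i>j$,
$$10^{2j}|a_i-a_j|^2=1-2\langle e_{i\bmod 3},e_{j\bmod 3}\rangle10^{j-i}+10^{2(j-i)}.$$
For $i<j$, the distance is at least $9\cdot10^{-j}$. So the points nearest to $a_j$ are the $a_i$ with $i>j$ and positive inner product, in increasing order of $i$. If $3\mid i$ and $j<i$, the rank of $a_i$ from $a_j$ is at most $i-j$ when $3\mid j$, and at most $\frac23(i-j)+1$ otherwise. For such $i$,
$$\sum_{j<i}\frac{1}{1+\operatorname{rank}_j(i)}\ge\frac43\log i-O(1).$$

Let $X=\sum_\ell r_\ell\,a_{J_\ell}$, with independent $J_\ell$ uniform on $\{1,\dots,n_\ell\}$. Choose $n_\ell\to\infty$ so fast that $\log n_\ell\sim\log(n_1\cdots n_\ell)$. Choose $r_\ell$ to decrease so fast that the terms after level $\ell$ preserve every strict comparison of distances between the finitely many level-$\ell$ partial sums. Require also that clusters with a common parent are closer to each other than to any other cluster.

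Take $N=n_1\cdots n_\ell$, so that each level-$\ell$ cluster has mass $1/N$. If $x$ lies in cluster $i$ with $3\mid i$, and $t$ lies in a sibling cluster $j<i$, then $U(t,x)\le(1+\operatorname{rank}_j(i))/N$. Thus $h^*\ge4/3-o(1)$ on the event that $3\mid J_\ell$ and $J_\ell\ge n_\ell/2$. The probability of this event tends to $1/6$, so $h\not\to1$ in $L^1(\mu)$.

For the soft utility with $\eta_+\equiv3/4$, we have $|g|\ge1/8$. By Theorem 2, the conclusion of Theorem 4 fails for this distribution. ∎

## Appendix E: Proof of Theorem 5

**Part (a).** For $T\ge N$, Theorem 2 and (3) apply directly. Let $T<N$ and $k^*=\min\{N,\lceil T\log T\rceil\}$. Apply Theorem 2 to the semivalue that is uniform on $\{1,\dots,k^*\}$, with geometric term $h$. Its effective size tends to infinity, and $\mathbb E\sqrt{\kappa/T}\le2\sqrt{k^*/T}/H_{k^*}\to0$. Hence
$$\frac1{H_{k^*}}\sum_{k\le k^*}\Delta_k(1)-h(X_1)g(Z_1)\to0\quad\text{in }L^1.$$

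If $k^*<N$, put $u_0=1/(T\sqrt{\log T})$. With probability at least $1-Tu_0\to1$, every test feature satisfies $U(X'_j,X_1)\ge u_0$. By (4), the expectation of $\sum_{k>k^*}|\Delta_k(1)|$ on this event is at most
$$\sum_{k>k^*}\int_{u_0}^12^Ke^{-(k-1)u/2}du\le\frac{Ce^{-k^*u_0/2}}{k^*u_0}\to0.$$
So $Ns_1/H_{k^*}-h(X_1)g(Z_1)\to0$ in probability. The sufficiency argument for Theorem 1 needs nothing more.

**Part (b).** Let $\mathcal C$ be the set of clean training points, and first take $m=|\mathcal C|$. If $|S_m\setminus\mathcal C|=\ell$, then at least $\ell^2$ pairs are wrongly ordered or tied. Therefore $\mathbb E|S_m\triangle\mathcal C|\le2N\sqrt{\mathrm{err}_N(0)}=o(N)$.

Fix $r>K$, and consider the $r$ training points nearest to a fresh $t\sim\mu$. Given the features, each is clean with probability at least $1/2$, independently. So fewer than $K$ are clean with probability at most $P(\mathrm{Bin}(r,1/2)<K)$.

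Let $V_i$ be the $\mu$-mass of the queries that have point $i$ among their $r$ nearest. By (5) with $(r,N)$ in place of $(K,k)$, we have $\mathbb EV_i^2\le C_r/N^2$. By Cauchy–Schwarz, the probability that the $r$ points meet $S_m\triangle\mathcal C$ is at most
$$\mathbb E\sum_{i\in S_m\triangle\mathcal C}V_i\le\big(\mathbb E|S_m\triangle\mathcal C|\cdot N\,\mathbb EV_1^2\big)^{1/2}\to0.$$

Outside these two events, the predicted label is that of a clean point $X_{(j)}$ with $j\le r$. Its excess risk at $t$ is at most $2|\eta_+(X_{(j)})-\eta_+(t)|$. The sum of these quantities over $j\le r$ has mean tending to zero, by Lemma 1(c). Letting $N\to\infty$ and then $r\to\infty$ shows that the expected excess risk for this $m$ tends to zero.

Finally, apply Hoeffding's inequality and a union bound over the $N$ choices of $m$. In probability, the selected classifier has risk within $O(\sqrt{\log N/n})$ of the best choice. ∎
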